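# FROM QUADRATIC TO QUARTIC SPACE: THE ARITY NEEDED FOR LEARNING k-VARIABLE PREDICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural description logic machines (NDLMs) express 3-variable first-order logic, FO³, while storing only unary and binary predicates. They do so with a short, fixed list of relational operations. We ask how much more a better list could achieve, and determine the least arity of the stored predicates at which some finite list of equivariant operations expresses all of FO^k. For every k ≥ 3, the answer is min(k−1, 4). Thus no choice of operations, computable or not, yields FO⁴ in quadratic space or FO⁵ in cubic space, but quartic space suffices for every k. This contrasts with first-order definable operations, for which arity k−1 was recently shown to be necessary. The lower bounds come from doing arithmetic with four variables in highly symmetric graphs. The upper bound rests on a quantitative theorem on finite permutation groups: the number of orbits on k-tuples is subexponential in the number of orbits on 4-tuples.

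## 1 INTRODUCTION

Memory is a central constraint in relational learning. Neural logic machines (Dong et al., 2019) express FO^k over n objects with tensors of n^k entries. NDLMs (Anonymous, 2027) save a factor of n when k = 3, because role composition uses a third variable without storing a ternary predicate. The design is also open-ended. When some planning domains called for more power, transitive closure was added to the list of operations, and the activations remained quadratic.

This raises a question about the design itself. An operation may do any amount of work internally, as long as it reads and writes roles. Could a few more operations give FO⁴ in quadratic space? More generally, can a fixed list of operations ever save more than one factor of n?

The answers are no and yes. The following table gives the least arity that suffices.

| Operations allowed | FO³ | FO⁴ | FO⁵ | FO⁶ | FO^k, k ≥ 7 |
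|---|---|---|---|---|---|
| First-order definable (arXiv:2612.24969) | 2 | 3 | 4 | 5 | k−1 |
| Arbitrary equivariant (this work) | 2 | **3** | **4** | **4** | **4** |

The threshold comes from symmetry. On a structure with few orbits of r-tuples, an equivariant network has few r-ary predicates available as memory. For r ≤ 3, such a structure can still hide an arbitrarily large finite field. For r = 4, it hides little enough for the network to read off everything that FO^k can see.

## 2 THE TASK: COVERING FO^k

Interpretations have a finite nonempty set Δ of objects and a finite signature of unary and binary predicates. FO^k includes equality. Up to renaming of variables, it consists of the formulas whose subformulas each have at most k free variables. A predicate of arity below r is identified with an r-ary one by adding dummy arguments, so a truth value is either Δ^r or ∅.

**Definition 2.1 (Constructor).** A *constructor of arity r* takes a finite set Δ and a fixed number of r-ary relations on Δ, returns an r-ary relation on Δ, and commutes with all bijections Δ → Δ′. For a set 𝓕 of such constructors, the *𝓕-terms* are built from the primitive predicates using Boolean operations and members of 𝓕.

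Composition, inverse and transitive closure have arity 2. Constructors need not be logically definable or even computable.

**Definition 2.2 (Covering).** The set 𝓕 *covers* FO^k if, for every signature and every FO^k formula with at most two free variables, some 𝓕-term agrees with the formula on all interpretations. We write a(k) for the least r ≥ 2 such that a finite set of constructors of arity r covers FO^k.

Finiteness expresses that the operations belong to the architecture. Depth, width and weights may depend on the target predicate, but the list of operations may not.

## 3 RELATED WORK

**Symbolic approaches.** The calculus of relations captures FO³ (Tarski & Givant, 1987), so a(3) = 2. The translation can require exponentially many compositions (Uezato & Nakamura, 2026). The closest work is the preprint arXiv:2612.24969. It gives a calculus of (k−1)-ary relations for FO^k, and proves that first-order definable operators of bounded quantifier rank on (k−2)-ary relations do not suffice. We show that, for finite sets of operators, definability can be dropped from this lower bound when k = 4, 5 and cannot be dropped when k ≥ 6.

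Two of our ideas have precedents. Dawar & Hella (1995) use structures with few types to limit finite sets of generalized quantifiers, and Bogaerts et al. (2024) similarly confine all terms to a small set of relations. Computing on canonically ordered types goes back to Abiteboul & Vianu (1995).

**Neural approaches.** PPGNs (Maron et al., 2019) and NDLMs both obtain a third variable from a matrix product. Their expressivity results concern one list of operations. Ours concern all finite lists.

**Structures with few types.** Kantor et al. (1989) and Macpherson (1997) classify the large primitive groups with boundedly many orbits on 5-tuples and on 4-tuples, respectively. The structure theory of Cherlin & Hrushovski (2003) handles imprimitive groups, and shows that boundedly many orbits on 4-tuples imply boundedly many on k-tuples. We take from these works the idea of coordinatizing by sets and classical geometries. We also need an explicit rate, for which we know no published source.

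## 4 ARCHITECTURE

### 4.1 Layers

We keep the two stages of an NDLM layer. The first applies each constructor in 𝓕 to all tuples of channels, and the second applies a pointwise feed-forward network. Like Anonymous (2027), we assume that the second stage can realize Boolean functions exactly. Networks with Boolean channels then compute exactly the 𝓕-terms.

Numerical operations of fixed precision are included, since an operation on a fixed number of b-bit channels amounts to b constructors. Exact real-valued NDLMs are included too. Each of their channels takes finitely many values, and its level sets are terms over identity, composition, inverse and, if it is used, transitive closure. We exclude arbitrary operations on numbers of unbounded precision, because these could receive the target formula as a constant.

### 4.2 Relational Constructors

Let 𝓑_r consist of the equality x₁ = x₂, the substitutions R ↦ R(x_{σ(1)},…,x_{σ(r)}) for σ: [r] → [r], and the product

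$$(R_1,\dots,R_r)\ \mapsto\ \exists z\bigwedge_{i=1}^r R_i(x_1,\dots,x_{i-1},z,x_{i+1},\dots,x_r).$$

Fix k ≥ 5. The set 𝓕_k adds three constructors to 𝓑₄. Each has a first argument E ⊆ Δ⁴. We order the orbits of Aut(Δ, E) on tuples ū by a canonical form of (Δ, E, ū), and write O₁,…,O_N for the orbits on 4-tuples. A relation X ⊆ Δ⁴ *spells* the N-bit string whose i-th bit says whether O_i ⊆ X.

**Next Orbit.** Next(E, X) is the first O_i not contained in X, or ∅ if there is none.

**Evaluation.** Fix a prefix-free code for the FO^k formulas ψ(x₁, x₂) over one 4-ary symbol. If the string spelled by X starts with the code of ψ, then Eval(E, X) is the extension of ψ in (Δ, E). Otherwise it is ∅.

**Lookup.** Let w(E) be a bit string that records the following data about the ordered orbits on k-tuples:

- for each orbit, its atomic type and the index i such that O_i contains its first four entries;
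- for each two orbits and each position j, whether they contain tuples that agree outside position j.

By Theorem 5.2 below, there is a constant c = c(k) such that w(E) always fits in 2^{cN} bits. We pad it to that length. Look(E, X₁,…,X_c) is the truth value of the bit of w(E) at the address spelled by X₁,…,X_c.

### 4.3 Complexity

For fixed depth and width, a network of arity r has O(n^r) activation memory. This counts the stored predicates, not the scratch space inside an operation. The three new constructors run in quasipolynomial time if the canonical form of Babai (2019) is used.

## 5 EXPRESSIVITY

**Theorem 5.1 (Exact arity).** For all k ≥ 3, a(k) = min(k−1, 4). More precisely:

(*Lower bound*) There are sentences χ_p ∈ FO⁴ and χ′_p ∈ FO⁵ over one symmetric role, indexed by the odd primes, with the following property. Every finite set of constructors of arity 2 defines only finitely many χ_p, and every finite set of arity 3 defines only finitely many χ′_p.

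(*Upper bound*) 𝓑_{k−1} covers FO^k. For k ≥ 5, the set 𝓕_k, which has arity 4, also covers FO^k.

The statement about 𝓑_{k−1} is known and is included for completeness. The definition of Look relies on the next theorem.

**Theorem 5.2 (Orbit growth).** There is an absolute constant C such that a finite permutation group with N ≥ 2 orbits on 4-tuples has at most

$$\exp\big(C\,k^2N^{2/3}\log^3 N\big)$$

orbits on k-tuples, for every k.

If there are s orbits on k-tuples, then w(E) needs O_k(s²) bits, which is at most 2^{cN} for a suitable c(k). The rate is essential to the construction, because a fixed number of 4-ary channels can address only 2^{O(N)} bits.

Both theorems are proved in Appendix B. Theorem 5.2 depends on the classification of finite simple groups through the results in Appendix A. The lower bound is elementary.

## 6 CONCLUSIONS

NDLMs attain the largest number of variables that a finite list of constructors can cover in quadratic space. Four variables require cubic space and five require quartic space, after which the requirement stops growing. The quartic construction is an existence result and is not meant for training. It remains open whether polynomial-time constructors can achieve the same collapse.

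## A EXTENDED BACKGROUND

All implied constants are absolute. A *classical group on* V = 𝔽_q^d is SL(V), Sp(V), SU(V) or Ω(V), with q odd for Ω in odd dimension. For classical groups, q always denotes the size of the field of V.

A group is *full* on a set C if the group it induces contains Alt(C). It is *full* on a vector space if the linear group it induces contains and normalizes a classical group on that space.

**Fact 1** (Kantor, 1979; Liebeck, 1985, §5; Kleidman & Liebeck, 1990, Chapters 2, 4, 5). There is c₀ ≥ 7 such that the following hold for a classical group S on V with d ≥ c₀.

(a) S is quasisimple and absolutely irreducible, and has at most q+1 orbits on V. The simple group S/Z(S) is not alternating, determines |V|, and has a solvable outer automorphism group of order q^{O(1)}.

(b) Every proper subgroup has index at least |V|/q³. A proper subgroup of index at most |V| lies in the stabilizer of a 1-space, of a hyperplane, or, for Sp with q even, of a quadratic form. Each such stabilizer is full on a subquotient of dimension at least d−2.

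Likewise, for u ≥ 7, the proper subgroups of Alt(u) of index at most u are the point stabilizers (Dixon & Mortimer, 1996, Theorem 5.2A).

**Fact 2** (O'Nan–Scott; Dixon & Mortimer, 1996, Chapter 4). A finite primitive group P on Δ is of one of three kinds, where T denotes a nonabelian simple group.

(I) The socle is T^a, each factor is semiregular, and |Δ| ≥ |T|^{a/2}.

(II) The socle is T^a and P ≤ P₀ ≀ Sym(a) acts on Δ = Γ^a, where a ≥ 1 and P₀ is primitive on Γ and almost simple with socle T.

(III) P = V ⋊ H is affine, with H irreducible on V.

We also use that T is 2-generated, so |Aut T| ≤ |T|², and that |Out T| = O(log |T|). A primitive group of degree u that does not contain Alt(u) has order below 4^u (Praeger & Saxl, 1980).

**Fact 3** (comparing orders in Alavi & Burness, 2015, Theorems 4, 5, 7). Let P₀ be primitive on Γ and almost simple, with socle T of Lie type. Then a point stabilizer in T has order O(|T|^{0.7}), or it is parabolic, or the action is a subspace action up to an automorphism of T.

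In a *subspace action*, T is classical and Γ is an orbit of one of the following: totally singular or nondegenerate subspaces; nonsingular points, for Ω with q even; subspaces, or incident or complementary pairs of subspaces of dimensions j < d/2 and d−j, for SL; quadratic forms, for Sp with q even. As usual, d ≥ 3, 4, 7 for SU, Sp, Ω, respectively.

**Fact 4** (shadow spaces of buildings; Buekenhout & Cohen, 2013, Chapter 11). In a parabolic action of a group of Lie type over 𝔽_q, there is a P₀-invariant family of *lines* in Γ such that two points lie on at most one line. The stabilizer of a line L induces on it a rank-one group of Lie type in its natural action, extended by automorphisms. In particular, |L| > √q and the induced group has order O(|L|³ log |L|).

**Fact 5** (Clifford theory; Aschbacher, 1984; Liebeck & Shalev, 2002). Let H be an irreducible, primitive linear group on a finite vector space Γ over a prime field. Let 𝔽 = 𝔽_q be maximal among the subfields of End(Γ) normalized by H, let d = dim_𝔽 Γ, and assume 𝔽^× ≤ H.

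Then the generalized Fitting subgroup of C_H(𝔽) is a central product of 𝔽^× and groups M₁,…,M_t permuted by H, and its centralizer in C_H(𝔽) is 𝔽^×. As an 𝔽M_i-module, Γ is a sum of copies of one absolutely irreducible module V_i of dimension d_i ≥ 2, and ∏d_i divides d. Each M_i is either quasisimple, or has scalar center and elementary abelian central quotient of order d_i².

**Fact 6** (Liebeck, 1985, §§2–4). Let M ≤ GL_d(q) be quasisimple and absolutely irreducible. Its normalizer induces at most q^{2.5d+O(1)} automorphisms of M, with two exceptions: M = Alt(u) on the fully deleted permutation module, where d ∈ {u−1, u−2}; and M classical over a subfield, on its natural module with scalars extended.

## B THEORETICAL DETAILS

### B.1 Proof Sketch

**Lower bound.** On structures with boundedly many orbits of r-tuples, a finite set of constructors has finitely many possible behaviors. For r = 2, 3, we give such a structure for each odd prime, and identify the prime with r+2 variables.

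**Upper bound.** If there are enough orbits to spell the target formula, the network spells it and calls Eval. Otherwise w(E) is one of finitely many strings, and the network identifies it with Look.

**Orbit growth.** Each object is determined by a short sequence of coordinates, which lie in small sets or in geometries on which the group is full. Fixing one coordinate costs any other geometry at most two dimensions.

### B.2 Proof of Theorem 5.1

#### B.2.1 Lower Bound

**Proposition B.1 (Finitely many tables).** Let (𝓘_p) be a family of interpretations of one signature, with boundedly many automorphism orbits on r-tuples. Let each sentence φ_p hold in 𝓘_p and in no other member. Then a finite set 𝓕 of arity r defines only finitely many φ_p.

*Proof.* Number the orbits of each 𝓘_p. By equivariance, constructors map unions of orbits to unions of orbits. The *table* of 𝓘_p records the number of orbits, the orbits that make up each primitive predicate, and the value of each constructor on each tuple of unions of orbits. Only finitely many tables occur. By induction, the table determines the value of every term as a set of orbit numbers. So φ_p can be defined only if no other member has the table of 𝓘_p, and this happens for only finitely many p. □

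For an odd prime p, let 𝓜_p be the set of 2×2 matrices over 𝔽_p, with the role x ≈ y given by det(x−y) = 0. The maps x ↦ AxB + C with A, B invertible are automorphisms. Hence there are three orbits on pairs, given by the rank of x−y.

**Proposition B.2 (Arithmetic with four variables).** For each j ≥ 1, there is an FO⁴ sentence χ_j that holds in 𝓜_p if and only if p divides j.

*Proof.* The determinant is a quadratic form with nondegenerate polar form β(x,y) = det(x+y) − det x − det y. We define lines, then midpoints, and then multiples.

*Lines.* Let

$$\mathrm{Line}(u,v,t):=\forall s\,(s\approx u\wedge s\approx v\to s\approx t).$$

If u ≈ v, this says that t is in the affine span of u and v. To check it, apply an automorphism so that u = 0 and v is 0 or the matrix unit e₁₁. The relevant s are the singular matrices in v^⊥, and these span v^⊥. Taking s = 0 gives det t = 0, and the other s then give t ∈ v^{⊥⊥} = ⟨v⟩. The converse is immediate.

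*Equal determinants.* Let

$$\mathrm{Step}(w,u,v):=u\approx v\wedge\neg\exists t\,(\mathrm{Line}(u,v,t)\wedge t\approx w).$$

For u ≈ v, the function λ ↦ det(u−w+λ(v−u)) is affine, so it has no zero exactly when it is a nonzero constant. Thus Step says that u ≈ v and det(u−w) = det(v−w) ≠ 0.

Let Step⁶ be its sixfold composition in the last two arguments. It implies det(u−w) = det(v−w) ≠ 0. It holds whenever u−w is invertible and v−w = −(u−w), because

$$-I=\left[\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1&1\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}\right]^2$$

and each factor preserves the determinant and changes an invertible matrix by a matrix of rank one.

*Midpoints.* Let

$$\mathrm{Mid}(u,w,v):=\mathrm{Step}^6(w,u,v)\wedge u\not\approx v\wedge\neg\exists t\,(t\approx u\wedge t\approx v\wedge t\approx w).$$

We claim that this holds exactly when u−w is invertible and v = 2w−u. We may take w = 0. Both conditions imply det u = det v = δ ≠ 0 and det(u−v) ≠ 0, so assume these. A common neighbor t is a solution of

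$$\det t=0,\qquad \beta(t,u)=\beta(t,v)=\delta .$$

If v = −u, there is none, since p is odd. Otherwise u and v are linearly independent, and the linear equations define a coset t₀ + W, where W = ⟨u,v⟩^⊥. There are two cases.

- The plane ⟨u,v⟩ is nondegenerate. Choose t₀ in it. Then det(t₀+s) = det t₀ + det s for s ∈ W. The nondegenerate binary form on W takes every value, so a solution exists.
- The plane has a radical ⟨z⟩, with z = v−λu. Then δ = λ²δ, and det(u−v) ≠ 0 forces λ = −1. We have z ∈ W and det(t₀+μz) = det t₀ + 2δμ, so again a solution exists.

This proves the claim.

*Multiples.* Let Mult₀(x,y,z) be z = x, and let

$$\mathrm{Mult}_{j+1}(x,y,z):=\exists t\,(\mathrm{Mid}(x,y,t)\wedge \mathrm{Mult}_j(y,t,z)).$$

By induction, for j ≥ 1, Mult_j says that y−x is invertible and z = x + j(y−x). Take χ_j := ∃x∃y Mult_j(x,y,x). No subformula has more than four free variables. □

Propositions B.1 and B.2 give the claim for arity 2.

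For arity 3, let 𝓛_p consist of the 2-dimensional subspaces of 𝔽_p⁴, with x ≈ y when x ∩ y ≠ 0. Over any field, a space with three subspaces is a direct sum of indecomposables of nine types. Hence GL₄(p) has boundedly many orbits on triples.

For any o ∈ 𝓛_p, the complements of o are the graphs of the 2×2 matrices, and two of them meet nontrivially exactly when the matrices have a singular difference. So they form a copy of 𝓜_p. Obtain χ′_p from χ_p by relativizing all quantifiers to the objects x with ¬(x ≈ o), and prefixing ∃o. This FO⁵ sentence holds in 𝓛_p and in no other member of the family, so Proposition B.1 applies. □

#### B.2.2 Upper Bound

**Arity k−1.** Let r = k−1. By induction, every FO^k formula is a Boolean combination of 𝓑_r-terms applied to variables. To handle ∃z, pass to disjunctive normal form and treat each disjunct separately. Conjuncts without z move outside the quantifier. A conjunct with z omits one of the other r variables, say x_i, and can be placed in the i-th argument of the product after a substitution.

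**Arity 4: reduction to one relation.** Let φ(x₁,x₂) be in FO^k, with k ≥ 5. The *pattern* of a pair (x,y) lists the truth values of all primitive atoms A(x) and R(x,y). Order the possible patterns, and let E(x,y,z,w) say that the pattern of (x,y) is at most that of (z,w). This is a 𝓑₄-term. So is the test that the patterns occurring in the interpretation form a given set J.

Define θ₀ = ⊤ and θ_{i+1}(x,y) = ∃z∃w(¬E(x,y,z,w) ∧ θ_i(z,w)). Then θ_i says that at least i occurring patterns lie strictly below that of (x,y). For fixed J, every primitive atom is therefore a Boolean combination of the θ_i, and φ is equivalent to an FO^k formula φ_J over E alone. There are finitely many J, so it suffices to express each φ_J.

**Arity 4: the term.** Define o₁ = Next(E, ∅) and o_{i+1} = Next(E, o₁ ∪ … ∪ o_i). The term o_i denotes O_i if i ≤ N, and ∅ otherwise. Nonemptiness is expressible with 𝓑₄, so the tests N ≥ i and N = i are terms. Unions of the o_i spell any prescribed string of length at most N.

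Let the code of φ_J have length ℓ. If N ≥ ℓ, we spell the code and apply Eval.

For N < ℓ, only finitely many pairs (N, w(E)) are possible. Each is recognized by a term that tests N and calls Look at every address. Moreover, this pair determines which orbits of k-tuples satisfy any given FO^k formula. This is clear for atoms and Boolean connectives. An orbit satisfies ∃x_j ψ exactly when one of its tuples agrees outside position j with a tuple from an orbit satisfying ψ, and w(E) records this. So the pair determines the set of indices i for which O_i satisfies φ_J, and we return the union of the corresponding o_i.

This finite case distinction is a single 𝓕_k-term. □

### B.3 Proof of Theorem 5.2

Write s_k for the number of orbits on k-tuples. By Burnside's lemma, s_k is the mean of the k-th power of the number of fixed points. By convexity, a group with u ≤ N orbits on points has s_k at most u^k times the largest value for a single orbit. We may therefore assume that the group is transitive on at least two points, with s₄ ≤ N.

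Let ρ = s₂. A point stabilizer has ρ orbits on points and so at least ρ³ on triples. Hence 2 ≤ ρ ≤ N^{1/3}.

We replace the group by a free group that maps onto it. This changes no orbits. All subgroups are now free, so a surjection from a subgroup onto S/Z(S), for quasisimple S, lifts to a surjection onto S.

Put Q = N^{c₁} and B = N^{c₂ρ}, where the absolute constants are large enough for Proposition B.5 and for B ≥ Q^{c₀}. Let B_t = BQ^{5t}.

#### B.3.1 Fixing One Coordinate

A finite G-set X has *level t* if it has a *core* C of one of the following kinds, such that either |C| ≤ B_t or G is full on C.

- C is an invariant subset with |X ∖ C| ≤ t.
- X is an affine space over a field of size at most Q, and G acts by affine maps. Here C = V₁/V₀ for invariant subspaces V₀ ≤ V₁ of the underlying vector space V, and dim V − dim C ≤ 2t.

Level t implies level t+1, and every G-set of size at most B has level 0. We record two observations.

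**(O1)** *A G-set of level t has at most B_t² orbits.* The core has at most B_t orbits by Fact 1(a), which settles the first kind. An affine map has at most as many fixed points as its linear part, and the linear part has at most Q^{2t} times as many on V as on C. Now apply Burnside's lemma.

**(O2)** *If G is full on a core with |C| > Q^{c₀}, then so is every subgroup of index less than |C|/Q³.* The image of the subgroup meets the alternating or classical group in a subgroup of at most that index, and Fact 1 applies.

**Proposition B.3 (Subgroups of small index).** Let G be full on a core D with |D| > Q^{c₀+2}. A subgroup of index at most |D| is full on an invariant subset that misses at most one point, or on an invariant subquotient that misses at most two dimensions.

*Proof.* If D is a set, the image of the subgroup meets Alt(D) in Alt(D) or in a point stabilizer. In the second case it normalizes that stabilizer, and so fixes the point.

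If D is a vector space over 𝔽_q, let S be the classical group, L the image of the subgroup, and Z the scalars. Then R = LZ ∩ S has index at most |D| in S, is normal in LZ, and satisfies [R,R] ≤ L. If R = S, we are done.

Otherwise, by Fact 1(b), R has index at most q³ in a group that is full on a subquotient D′ missing at most two dimensions. By the index bound of Fact 1(b), R is itself full on D′. This is the only R-composition factor of dimension above two. By Clifford's theorem, it is therefore isomorphic to the restriction of an L-composition factor. The classical group on that factor is the last term of the derived series of the image of R. So the image of L contains and normalizes it. □

**Proposition B.4 (Stability of levels).** If X and Y have level t for G and x ∈ X, then Y has level t+1 for the stabilizer G_x.

*Proof.* Let C and D be the cores of X and Y. If |D| ≤ B_{t+1}, there is nothing to prove. Otherwise G is full on D, and by (O2) this survives any number of passages to subgroups of index at most B_t. This settles the case where C is a subset that does not contain x.

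In the other cases, define G ≥ G′ ≥ G″ ≥ G_x and a G′-set X′ as follows. If C is a subset, let G′ = G, G″ = G_x and X′ = C. If X is affine, let G′ and G″ be the stabilizers of x+V₁ and x+V₀, and let X′ = (x+V₁)/V₀. The first and last indices are at most Q^{2t}, and the middle one is at most |C|. So we are done if |C| ≤ B_t.

Otherwise, by (O2), G′ is full on both C and D. Let T be the simple group associated with D, and let π: G′ → Aut T be the conjugation map. Its image contains T. Let M ≤ G″ be the kernel of G′ on X′.

- If π(M) ≠ 1, then π(M) contains T, being normal in an almost simple group. So G″ is full on D.
- If π(M) = 1, then T is a composition factor of G′/M. The only nonabelian composition factor of G′/M is the simple group associated with C. Hence |C| = |D| by Fact 1(a), and Proposition B.3 applies to G″ ≤ G′.

In both cases G″ is full on some D′ that misses at most one point or two dimensions of D. We have |D′| > B_tQ³, so G_x is full on D′ by (O2). □

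#### B.3.2 Primitive Actions

**Proposition B.5 (Coordinates).** Let a free group F act primitively on a finite set Δ with |Δ| ≥ 2, s₂ = ρ′ ≤ ρ and s₄ ≤ N. Let δ ∈ Δ. There are a subgroup F* of index at most B, and O(ρ′ log N) points in F*-sets of level 0, called *coordinates*, such that:

1. every element of F* that fixes all coordinates fixes δ;
2. the orbit of each coordinate under F* ∩ F_δ has size at most B.

*Proof.* If |Δ| ≤ N^{O(ρ′)}, take F* = F_δ and no coordinates. We call this the *small case*. Let P be the group induced on Δ. We follow Fact 2.

**Kind I.** Let T₁,…,T_a be the factors of the socle. Join each point x to xt, for all t ≠ 1 in ⋃T_i. This graph is connected and P-invariant, so its diameter is less than ρ′. Thus |T|^{a/2} ≤ |Δ| ≤ (a|T|)^{ρ′}, which gives a = O(ρ′²).

An element g ∈ P_δ sends δt to δt^g, and conjugation by g is one of at most a|T|² isomorphisms from T₁ to a factor. The |T|³ triples from δT₁ therefore meet at least |T|/a orbits of P_δ. So |T| ≤ aN, and we are in the small case.

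**Common reduction for kinds II and III.** In kind III, write V = Γ^a as a direct sum of subspaces permuted by H, with a maximal. The stabilizer of a summand induces on it an irreducible, primitive linear group H₀. Put P₀ = Γ ⋊ H₀.

In both kinds we now have P ≤ P₀ ≀ Sym(a) acting on Γ^a. Considering points with all entries equal gives s₄(P₀) ≤ N. With ρ₀ = s₂(P₀), counting orbits of the wreath product gives ρ′ ≥ a(ρ₀−1)+1, so aρ₀ ≤ 2ρ′. In particular, |Γ| ≤ N^{O(ρ₀)} puts us in the small case. This disposes of all P₀ of bounded order.

**Kind II, T = Alt(u).** If the stabilizer is primitive on [u], then ρ₀ ≥ u!/(2·16^u).

Suppose Γ consists of the partitions into b blocks of size u/b. Pair up the blocks of one partition, and exchange points within each pair one at a time, up to half a block. The sum of the squared intersection sizes with the original partition strictly decreases. So ρ₀ ≥ ⌊b/2⌋⌊u/(2b)⌋ ≥ u/9.

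In both cases u = O(ρ₀), and |Γ| ≤ u! gives the small case. Otherwise Γ consists of the j-subsets of [u], with j = ρ₀−1. Let F* be the preimage of T^a, which has index at most a!·2^a. As coordinates take the elements of the a subsets that form δ.

**Kind II, T of Lie type.** In the first case of Fact 3, N ≥ |Γ|⁴/|P₀| = Ω(|T|^{0.2}/log |T|), which gives the small case. In the other cases we first show that q ≤ N^{O(1)}.

For a parabolic action, take a line L from Fact 4. An element that maps four distinct points of L into L stabilizes L. So N = Ω(|L|/log |L|).

For a nonparabolic subspace action other than on forms, let U be the subspace, replaced by U^⊥ or by the smaller member of the pair so that dim U ≤ d/2. Write U = U₀ ⊕ ⟨v⟩. Choose a nonzero singular w ∈ U^⊥, or a nonzero w in the given complement. By Witt's lemma, the subspaces U₀ ⊕ ⟨v+λw⟩ for λ ∈ 𝔽_q give q points of Γ. For a quadratic form f with polar form β, use instead the forms f + (λβ(·,w))², where w ≠ 0 and f(w) = 0.

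A subgroup of index at most 6 in P₀ acts semilinearly. It preserves the cross-ratio of four such points up to field automorphisms. So N = Ω(q/log q), as required.

Groups of bounded Lie rank now fall into the small case. What remains are the subspace actions with d ≥ c₀. Let F* be the preimage of T^a, of index at most a!·|Out T|^a ≤ N^{O(ρ′)}. Lift each projection F* → T to the classical group, so that F* is full on the natural module and on its dual.

The quadratic forms with a given polar form are an affine space over the dual module, where a functional ℓ acts by adding ℓ². So an entry of δ that is a form is itself a coordinate.

Any other entry is given by one or two subspaces U of dimension j ≤ d/2, in the module or its dual. By Witt's lemma, dim(U ∩ U^g) takes at least j/2 values as g varies, so j = O(ρ₀). Take bases of these subspaces as coordinates. Their orbits under F* ∩ F_δ have size at most q^j ≤ B.

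**Kind III.** We claim that one of the following holds:

- |Γ| ≤ N^{O(ρ₀)};
- H₀ has a normal classical subgroup S of index N^{O(1)}, and Γ is a sum of O(log N) copies of its natural module, which has dimension at least c₀ over a field of size N^{O(1)}.

Use the notation of Fact 5 for H₀. We may adjoin 𝔽^× to H₀. This does not increase any orbit count, and a perfect subgroup of the enlarged group lies in the original one. The triples (0, v, λv) give N ≥ q/log₂ q. So q ≤ N^{O(1)}, and we may assume that d is large. If there is no M_i, then |Γ| ≤ ρ₀|H₀| ≤ ρ₀q² and we are done.

Let d₁ be the largest d_i, and put e = d/d₁. Let A_i be the group of automorphisms of M_i induced by its normalizer in GL(V_i), so |A_i| ≤ q^{d_i²}. By Fact 5, |H₀| ≤ q²·t!·∏|A_i|, where t ≤ log₂ d. Hence

$$\log_q|H_0|\le \log_q|A_1|+\sum_{i\ge2}d_i^2+O(\log^2 d).$$

The sum is empty if e = 1, and it is always at most d₁∏_{i≥2}d_i ≤ d.

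Suppose that e ≥ d₁, or that |A₁| ≤ q^{2.5d₁+O(1)}. Then log_q|H₀| ≤ 2.5d + O(log² d), so N ≥ |Γ|³/|H₀| ≥ |Γ|^{1/3}, and the claim holds. This includes bounded d₁. It also includes M₁ not quasisimple, where |A₁| ≤ 2^{O(log² d₁)}.

We may thus assume that e < d₁, that d₁ ≥ c₀, and that M₁ is one of the exceptions in Fact 6. All other d_i are at most e, so M₁ is normal in H₀.

Write Γ = V₁ ⊗ 𝔽^e. The commuting algebra of M₁ is Mat_e(𝔽), and H₀ induces at most q^{e²} log₂ q automorphisms of it. Take v ∈ Γ of tensor rank e, so that A ↦ Av is injective on this algebra. Two triples of the form (v, Av, A′v) lie in the same H₀-orbit only if one of those automorphisms relates their pairs (A, A′). So N ≥ q^{e²}/log₂ q, and therefore

$$q^{e^2}\le N^{O(1)}.$$

If M₁ = Alt(u), consider the images in V₁ of the vectors with i entries 1, i entries −1 and the rest 0, for i < u/4. The stabilizer of such an image in Alt(u) has a largest orbit of size u−2i on [u]. Since H₀ acts on M₁ through Sym(u), this number is an invariant of the H₀-orbit. So u = O(ρ₀), and |Γ| = q^{ed₁} ≤ N^{O(ρ₀)}.

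If M₁ = S is classical, then Γ is a sum of at most e log₂ q = O(log N) natural modules. Also |H₀ : S| ≤ |Out S|·|C_{H₀}(S)| ≤ q^{e²+O(1)} ≤ N^{O(1)}. This proves the claim.

The first alternative of the claim gives the small case. In the second, let J = H ∩ S^a. This subgroup is normal in H and has index at most a!·|H₀ : S|^a ≤ N^{O(ρ′)}. Its projections to the a factors are normal in S and conjugate under H. So they are all central or all surjective.

If they are central, then |H| ≤ N^{O(ρ′)}, and |Δ| ≤ ρ′|H| gives the small case. Otherwise let F* be the preimage of V ⋊ J. The space V is a direct sum of O(a log N) natural modules, and J is full on each. Viewed as a quotient of V, each summand is an affine F*-set of level 0. Take the images of δ in these quotients as coordinates. They determine δ, and F* ∩ F_δ fixes them. □

#### B.3.3 Counting Orbits

Let G be our free group. Choose a maximal chain G = G₀ > G₁ > … > G_ℓ that ends at a point stabilizer.

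The action of G_{i−1} on the cosets of G_i is primitive. It is a quotient of the action on a block, so it has s₄ ≤ N. Let ρ_i be its value of s₂. The sets G_{i−1} ∖ G_i are disjoint, and each contains at least ρ_i−1 double cosets of G_ℓ. Hence Σ(ρ_i−1) < ρ, and Σρ_i ≤ 2ρ.

Apply Proposition B.5 to each of these actions, with δ the coset G_i, and call the resulting subgroup F*_i. For i = 1,…,ℓ in turn, list the trivial coset in the coset space of F*_i in G_{i−1}, followed by the coordinates for that action. This gives points y₁ ∈ Y₁, …, y_m ∈ Y_m, with

$$m=O(\rho\log N).$$

Let K₀ = G, and let K_s be the intersection of the stabilizers of y₁,…,y_s. By item 1, the group K_s lies in G_i once the first i stages are complete. In particular, K_s acts on Y_{s+1}, and K_m ≤ G_ℓ.

**One chain.** We claim that Y_{s+1} has level s for K_s. The coset spaces have size at most B, so suppose that y_{s+1} is a coordinate of stage i.

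Start from F*_i, for which all coordinate sets of stage i have level 0, and fix y₁,…,y_s in order. For an earlier stage h, the current group lies in G_h. By item 2 and the bound on the index of F*_h, each step of that stage passes to a subgroup of index at most B, that is, to a point stabilizer in a set of level 0. Each step of stage i either changes nothing or fixes a point in one of the coordinate sets being tracked. By Proposition B.4, every step raises the levels of all these sets by at most one. This proves the claim.

**Several chains.** For j = (j₁,…,j_k) ∈ {0,…,m}^k, let o(j) be the number of orbits of G on the product of the coset spaces of K_{j₁},…,K_{j_k}. Write |j| = Σj_b. A tuple of cosets has a stabilizer of the form

$$G(j)=\bigcap_{b=1}^k K_{j_b}^{\,g_b}.$$

Fix g₁,…,g_k. We claim that, whenever j_b < m, the g_b-conjugate of Y_{j_b+1} has level |j| for G(j).

If all other entries of j are zero, this is the previous claim. Otherwise, lower a positive entry j_h with h ≠ b by one, and call the result j′. By induction on |j|, the conjugates of Y_{j_h} and Y_{j_b+1} both have level |j|−1 for G(j′). The group G(j) is a point stabilizer in the first of these sets, so Proposition B.4 gives the claim.

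Now raise j_b by one. The orbits that lie above the orbit of a given tuple correspond to the orbits of its stabilizer G(j) on an invariant subset of the conjugate of Y_{j_b+1}. By (O1), there are at most B_{km}² of them. Starting from o(0,…,0) = 1 and taking km such steps, we obtain

$$s_k\ \le\ o(m,\dots,m)\ \le\ \big(BQ^{5km}\big)^{2km}.$$

Finally, m and log B are O(ρ log N), and log Q = O(log N). Therefore log s_k = O(k²ρ² log³ N), and ρ ≤ N^{1/3} completes the proof. □
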